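# Cold Rollouts Are Not All You Need for Credit Assignment in LLMs: A Sharp Limit on Temperature Ladders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to estimate the value of a large language model (LLM) policy from *cold rollouts*, which are sampled below the policy's own temperature. He et al. express the token-level policy gradient through expected response-level rewards of prefixes. Their algorithm TRePO estimates these values by averaging rewards over a ladder of temperatures that rises from zero.

We determine how far this scheme can be improved. Let responses have $T$ tokens and varentropy at most $v$ per token, and let $n$ rollouts use inverse temperatures at least $1+c\sqrt{\ln n/(vT)}$, where $1\ll\ln n\ll T$. Our *Temperature Ladder Theorem* gives a sharp threshold at $c=2/\pi$ for estimators that see the text and reward of each rollout. Below it, the minimax squared error is $n^{-\alpha(c)+o(1)}$ for an explicit function $\alpha$, and a signed average attains this rate. Above it, the cold rollouts asymptotically give no worst-case improvement over the on-policy samples alone. With token likelihoods the threshold is $\sqrt2$, so discarding likelihoods raises the required number of rollouts to the power $\pi^2/2$.

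## 1 Introduction

Reinforcement learning (RL) for LLMs usually observes one reward per response. He et al. [1] show that this reward suffices for an unbiased token-level policy gradient. Their formula weights each token by the difference of two prefix values, and they list better estimation of these values as the first way to improve an RL system.

Their algorithm TRePO samples an on-policy response, which we call a *trunk*. It continues selected prefixes of the trunk at temperatures rising from zero and averages the rewards. The aim is to save samples by staying in high-probability regions. However, the required values are those at temperature one, and [1] does not say how high the ladder must go.

Existing estimators fall into two groups. *Likelihood-based* estimators reweight each rollout, and need a number of samples exponential in a KL divergence [2]. *Likelihood-free* estimators, including TRePO, use only what was generated and how it scored. For the second group, we know of no earlier lower bound beyond the KL barrier. We also know of no guarantee once the cold and on-policy distributions are far apart in total variation.

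This work makes three contributions.

**Temperature Ladder Theorem:** We find the exact error exponent and the exact failure threshold for likelihood-free estimation. The lower bound uses binary rewards. It allows adaptive temperatures, arbitrary processing of the text, and pooling across all trunk prefixes.

**Analysis of existing estimators:** If the ladder stops at inverse temperature $1+\delta$, the critical budget is $\exp\{(\pi^2/4+o(1))\,vT\delta^2\}$. The KL barrier has the constant $1/2$ in place of $\pi^2/4$. Plain averages and ladders with few rungs fail even where estimation is possible.

**An optimal ladder:** We construct Signed TRePO, which changes only the temperatures and averaging weights in TRePO's value estimate and attains the optimal exponent.

## 2 A Revisit of Rollout-Based Value Estimation in LLMs

### 2.1 Problem Formulation

Fix a prompt and a vocabulary of size $K\ge2$. A policy $\pi$ with full support generates a response $\mathbf W=w_1\dots w_T$. At inverse temperature $\beta$, each token is drawn from
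$$\pi_\beta(w\mid\mathbf W_{0,t-1})\propto\pi(w\mid\mathbf W_{0,t-1})^\beta .$$
The limit $\beta=\infty$ is greedy decoding with uniform tie-breaking.

The *varentropy* at a prefix is the variance of $\ln\pi(w\mid\text{prefix})$ for $w\sim\pi(\cdot\mid\text{prefix})$. A *task* is a pair $(\pi,RM)$ such that $RM:[K]^T\to[-1,1]$ and the varentropies along every response sum to at most $vT$. We assume
$$0<v\le v_K:=\max_{\Delta>0}\frac{\Delta^2(K-1)e^\Delta}{(e^\Delta+K-1)^2}.$$
This is the largest varentropy of a distribution with one favorite token and $K-1$ equally likely alternatives.

Write $F(\beta)=\mathbb E_{\pi_\beta}RM(\mathbf W)$. The goal is to estimate the value $V=F(1)$. Corollary 1 treats the policy gradient, and Section 3.2 treats other prefixes.

### 2.2 Ladder Estimators

**Definition 1.** A *ladder estimator* receives $m\ge0$ independent trunks from $\pi$, with their rewards. It then requests $n$ rollouts. For each one, it adaptively chooses some $\beta\in[1+\delta,\infty]$ and a starting point, which is the prompt or any prefix of a trunk. It observes the text and the reward. Its output $\hat V$ is any randomized function of these observations.

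Let $\mathcal R=\inf_{\hat V}\sup_{\text{tasks}}\mathbb E(\hat V-V)^2$. Throughout, $K,v,m$ and $c>0$ are fixed, and
$$T\to\infty,\qquad n\to\infty,\qquad \ln n=o(T),\qquad \delta=c\sqrt{\frac{\ln n}{vT}}. \tag{1}$$

## 3 Temperature Ladder Theorem and Signed TRePO

We first construct an estimator and then prove a matching lower bound. Table 1 collects the notation.

| Symbol | Meaning |
|---|---|
| $K,\ T,\ v$ | Vocabulary size, response length, varentropy per token |
| $m,\ n$ | Numbers of trunks and cold rollouts |
| $1+\delta$ | Smallest inverse temperature allowed on the ladder |
| $F(\beta)$ | Expected reward at inverse temperature $\beta$ |
| $\mathcal R$ | Minimax squared error of ladder estimators |
| $\mathcal Lg(z)$ | Laplace transform $\int_0^\infty g(s)e^{-zs}\,ds$ |

*Table 1: Symbols used in this section.*

The error exponent is defined by
$$\ell(z)=\frac{z+(1+z^2)\arctan z}{\pi}-\frac{z^2}{2},\qquad \alpha(c)=2\max_{x\ge0}\{\ell(x)-cx\}. \tag{2}$$
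On the positive axis, $\ell$ increases from $0$ to $1/2$, and $\ell'(x)=\frac2\pi\big(1-x\arctan\frac1x\big)$ decreases strictly from $2/\pi$ to $0$. Hence $\alpha$ is continuous, lies in $(0,1)$ for $c<2/\pi$, and vanishes for $c\ge2/\pi$.

We use two classical results.

- **Paley–Wiener** [3, Theorem 19.2]. An analytic function on $\operatorname{Re}z>0$ with uniformly bounded $L^2$ norms on vertical lines equals $\mathcal Lg$ for some $g\in L^2(0,\infty)$.
- **Hodges–Lehmann** [4]. Given $m$ independent signs with unknown mean $u\in[-1,1]$, the minimax squared error for $u$ is $(1+\sqrt m)^{-2}$.

### 3.1 Main theory

**Lemma 1.** For each $\eta>0$ there is $r=r(K,v,\eta)>0$ such that, for every task, $F$ extends analytically to a neighborhood of $\{1+x+iy:|x|,|y|\le r\}$. On this square,
$$|F(1+x+iy)|\le e^{(1+\eta)vTy^2/2}.$$

*Proof.* Fix a prefix. Put $z_w=\ln\pi(w\mid\text{prefix})$ and $Z(\beta)=\sum_we^{\beta z_w}$. For real $\beta$, let $\mathrm{var}_\beta$ be the variance of $z_w$ under $\pi_\beta$.

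If $\beta\ge1/2$, a token whose logit is $\Delta$ below the largest has probability at most $e^{-\Delta/2}$. Thus $\mathrm{var}_\beta$ and its derivative in $\beta$, the third central moment, are bounded in terms of $K$ alone. For small enough $r$,
$$\frac{|Z(1+x+iy)|}{Z(1+x)}=\big|\mathbb E_{\pi_{1+x}}e^{iyz_w}\big|\ge1-\frac{y^2}{2}\mathrm{var}_{1+x}\ge e^{-y^2(\mathrm{var}_1+\eta v)/2}.$$
In particular $Z$ does not vanish on the square. Multiplying along a response gives $|\pi_{1+x+iy}(\mathbf W)|\le\pi_{1+x}(\mathbf W)\,e^{(1+\eta)vTy^2/2}$. Now sum over $\mathbf W$. ∎

Both bounds on $\mathcal R$ are built from the following function.

**Lemma 2.** For $a\ge1$, the function $\Lambda(z)=a^2\ell(z/a)$ is analytic on $\operatorname{Re}z>0$ and continuous up to the boundary. For $\xi\in\mathbb R$, $\lambda\ge0$ and $\operatorname{Re}z\ge0$:

1. $\operatorname{Re}\Lambda(i\xi)=\min(\xi^2,a^2)/2$.
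2. $0\le\Lambda(\lambda)\le\operatorname{Re}\Lambda(\lambda+i\xi)\le a^2/2$.
3. $|\Lambda(z)-a^2/2|\le Ca^3/(a+|z|)$ for an absolute constant $C$.

*Proof.* By scaling, take $a=1$. The factor $1+z^2$ makes $\ell$ continuous at the logarithmic singularities $\pm i$ of $\arctan$. As $z$ approaches $i\xi$ from the right, $\operatorname{Re}\arctan z$ tends to $0$ if $|\xi|<1$ and to $\pi/2$ if $|\xi|>1$. This proves item 1.

The identity $\arctan z=\pi/2-\arctan(1/z)$ gives $\ell(z)=1/2+O(1/|z|)$ at infinity, which proves item 3.

Consequently $1/2-\operatorname{Re}\ell$ is bounded and harmonic, so it is the Poisson integral of $(1-\xi^2)_+/2$. That boundary function is a positive mixture of indicators of intervals centered at $0$. The Poisson kernel gives each such interval the most mass when the kernel is also centered at $0$. This proves item 2. ∎

**Theorem 1.** Under (1), $\mathcal R\le n^{-\alpha(c)+o(1)}$.

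*Proof.* Fix $\eta>0$, take $r$ from Lemma 1, and set
$$a=\sqrt{\ln n},\quad I=(1+2\eta)vT,\quad \kappa=\frac{\eta}{1+2\eta},\quad B=r\sqrt I,\quad D=\delta\sqrt I.$$
Then $D=c'a$ with $c'=c\sqrt{1+2\eta}$, and $a=o(B)$. Write $\alpha'=\alpha(c')$.

*Step 1: localize the reward curve.* Define
$$\chi(s)=e^{-\kappa s^2/2}(1-s^2/B^2),\qquad \varphi(s)=\chi(s)\,F(1+s/\sqrt I).$$
By Lemma 1, $|\varphi(x+iy)|\le3e^{-\kappa x^2/2+y^2/2}$ for $|x|,|y|\le B$. On the sides $x=\pm B$, the factor $3$ improves to $3|y|/B$.

On the real line, set $\varphi=0$ outside $[-B,B]$, and let $\check\varphi(\xi)=\int\varphi(s)e^{i\xi s}ds$. Move the contour to height $\operatorname{sgn}(\xi)\min(|\xi|,a)$. The horizontal segment and the two vertical segments give
$$\big|\check\varphi(\xi)e^{\Lambda(i\xi)}\big|\le3\sqrt{2\pi/\kappa}\;e^{-a(|\xi|-a)_+}+6e^{a^2-\kappa B^2/2}\min(1,\xi^{-2}).$$
So $\psi(\xi):=\check\varphi(\xi)e^{\Lambda(i\xi)}$ has $L^1$ and $L^2$ norms $O(a)$, uniformly over tasks.

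*Step 2: construct the weights.* By Lemma 2,
$$\big|e^{-\Lambda(z)}-e^{-a^2/2}\big|\le|\Lambda(z)-a^2/2|\,e^{-\operatorname{Re}\Lambda(z)}\le\frac{Ca^3e^{-\Lambda(\operatorname{Re}z)}}{a+|z|}.$$
The Paley–Wiener and Plancherel theorems give a real function $g$ with
$$\mathcal Lg=e^{-\Lambda}-e^{-a^2/2},\qquad \|e^{-\lambda s}g\|_2=O(a^3)\,e^{-\Lambda(\lambda)}\quad(\lambda\ge0). \tag{3}$$
Split $g=g_1+g_2$, where $g_1=g\mathbf 1_{(0,D)}$. Since $\|g_1\|_2\le e^{\lambda D}\|e^{-\lambda s}g\|_2$, optimizing over $\lambda$ yields
$$\|g_1\|_2=O(a^3)\,n^{-\alpha'/2}.$$

Define the real function $k$ by
$$\mathcal Lk=e^{\Lambda}\,\mathcal Lg_2. \tag{4}$$
The factor $e^\Lambda$ is bounded and analytic. Applying Paley–Wiener to $e^{\Lambda(z)}e^{Dz}\mathcal Lg_2(z)$ shows that $k$ exists and is supported on $[D,\infty)$. Equations (3) and (4) imply
$$1-\mathcal Lk=e^{\Lambda}\big(e^{-a^2/2}+\mathcal Lg_1\big). \tag{5}$$
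Thus $\mathcal Lk=(1-e^{\Lambda-a^2/2})-e^\Lambda\mathcal Lg_1$. The first term has modulus at most $|\Lambda-a^2/2|$, and $|e^\Lambda|\le\sqrt n$. Hence
$$\|k\|_2=O(a^3)\,n^{(1-\alpha')/2}. \tag{6}$$

*Step 3: estimate.* Put $\omega=k\chi\mathbf 1_{[D,B]}$. Draw $s_1,\dots,s_n$ independently with density $|\omega|/\|\omega\|_1$. Generate $\mathbf W_i$ from the prompt at $\beta_i=1+s_i/\sqrt I\ge1+\delta$, and output
$$\hat V=\frac{\|\omega\|_1}{n}\sum_{i=1}^n\operatorname{sgn}(\omega(s_i))\,RM(\mathbf W_i). \tag{7}$$
(If $\omega=0$, output $0$.) By Cauchy–Schwarz and (6), the variance is at most $\|\omega\|_1^2/n=O(a^6)n^{-\alpha'}$.

The mean of $\hat V$ is $\int k\varphi$, while $V=\varphi(0)$. Fourier inversion, Plancherel's theorem and (5) give
$$|V-\mathbb E\hat V|=\frac1{2\pi}\left|\int\psi(\xi)\big(e^{-a^2/2}+\mathcal Lg_1(i\xi)\big)\,d\xi\right|=O(a^4)\,n^{-\alpha'/2}.$$
Since $a=n^{o(1)}$, letting $\eta\to0$ completes the proof. ∎

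For the lower bound, choose $\Delta>0$ such that $\Delta^2p_1(1-p_1)=v$, where
$$p_\beta=\frac{K-1}{e^{\beta\Delta}+K-1}.$$
This is possible because $v\le v_K$. If one favorite token leads all others by $\Delta$ in logit, then the varentropy is $v$, and $p_\beta$ is the probability of missing the favorite.

Let $L=\lceil3\log_Kn\rceil=o(T)$. For $h:\{0,1\}^{T-2L}\to[-1,1]$, write $H(\beta)$ for the mean of $h$ on independent Bernoulli$(p_\beta)$ bits. The next lemma realizes a prescribed function as such a curve.

**Lemma 3.** Fix $\eta\in(0,1/4)$. There are $b>0$ and, for all large $T$, numbers $s_\beta\ge(1-3\eta)\delta\sqrt{vT}$ indexed by $\beta\in[1+\delta,\infty]$, with the following property. Let $\mu$ be any complex measure on $\mathbb R$ with $\int e^{\xi^2/2}d|\mu|\le1$, and put $f(s)=\int e^{-i\xi s}d\mu(\xi)$. Then some $h$ satisfies
$$|H(1)-\operatorname{Re}f(0)|\le e^{-bT},\qquad |H(\beta)|\le|f(s_\beta)|+e^{-bT}\quad(\beta\ge1+\delta).$$

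*Proof.* Let $N=(1-3\eta)T$ and $\sigma^2=p_1(1-p_1)$. For independent Bernoulli$(p_\beta)$ bits $X_t$, put
$$Y_t=\frac{p_1-X_t}{\sigma\sqrt{1+\eta}},\qquad s_\beta=\sqrt N\,\mathbb EY_1.$$
Then $s_1=0$, and $s_\beta$ increases with $\beta$. We have $p_1-p_{1+\delta}=(1+o(1))\Delta\sigma^2\delta$ and $\sqrt{(1-3\eta)/(1+\eta)}>1-3\eta$. The stated bound on $s_\beta$ follows.

Let $M$ be an independent Poisson$(N)$ variable, and define
$$U_\xi=\prod_{t\le M}\Big(1-\frac{i\xi Y_t}{\sqrt N}\Big).$$
The Poisson generating function gives
$$\mathbb EU_\xi=e^{-i\xi s_\beta},\qquad \mathbb E|U_\xi|^2=e^{\xi^2\mathbb EY_1^2}.$$
Let $E$ be the event that $M\le(1+\eta)N$ and $\sum_{t\le M}Y_t^2\le N$. On $E$ we have $|U_\xi|\le e^{\xi^2/2}$. Therefore
$$h_0(X)=\mathbb E_M\Big[\mathbf 1_E\operatorname{Re}\int U_\xi\,d\mu(\xi)\Big]$$
lies in $[-1,1]$ and depends on at most $(1-2\eta)T$ bits.

Choose a constant $\rho>0$ such that $\mathbb EY_1^2\le1/(1+\eta/2)$ whenever $|p_\beta-p_1|\le2\rho$. In this range, Chernoff bounds for $M$ and for the compound Poisson sum, whose jumps are bounded, give $\Pr(E^c)\le e^{-\Omega(T)}$ uniformly. By Cauchy–Schwarz,
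$$|\mathbb Eh_0-\operatorname{Re}f(s_\beta)|\le\sqrt{\Pr(E^c)}\int e^{\xi^2/2}d|\mu|\le e^{-\Omega(T)}.$$

Finally, take $\lfloor\eta T\rfloor$ further bits. Set $h=h_0$ if their mean is at least $p_1-\rho$, and $h=0$ otherwise. By Hoeffding's inequality, this test passes with probability $1-e^{-\Omega(T)}$ at $\beta=1$, and with probability $e^{-\Omega(T)}$ when $p_\beta<p_1-2\rho$. The test is independent of $h_0$, so both claims follow. ∎

We now hide the bits from the estimator.

**Lemma 4.** Suppose that $n\sup_{\beta\ge1+\delta}H(\beta)^2\to0$. Then, for large $T$,
$$\sqrt{\mathcal R}\ge\frac{|H(1)|}{8(m+1)}-n^{-3/2}.$$
If also $H(1)\to1$, then $\liminf\mathcal R\ge(1+\sqrt m)^{-2}$.

*Proof.* For $u\in[-1,1]$, draw a task as follows.

- The policy is uniform on the first $2L$ tokens.
- Each later token is drawn with a favorite that leads by $\Delta$ in logit. Favorites are uniform and independent across prefixes. The bits $X(\mathbf W)$ record where $\mathbf W$ misses its favorites.
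- Each prefix of length $L$ receives an independent sign $\varepsilon$ with mean $u$.
- Given the favorites, each response receives an independent sign $\zeta(\mathbf W)$ with mean $h(X(\mathbf W))$.
- The reward is $RM(\mathbf W)=\varepsilon(\mathbf W_{0,L})\,\zeta(\mathbf W)$.

Every such task meets the varentropy bound. Its value is an average of $K^L$ independent variables in $[-1,1]$, each with mean $uH(1)$. Hence
$$\mathbb E\big(V-uH(1)\big)^2\le n^{-3}. \tag{8}$$

Reveal to the estimator the whole policy and reward function below the length-$L$ prefix of each trunk. These data and the trunks can be simulated from $m$ independent signs with mean $u$. A rollout that enters a revealed subtree can be simulated from the revealed data.

Condition on those data and on all the signs $\varepsilon$. Any other rollout starts at depth less than $L$, so its tokens $L+1,\dots,2L$ are uniform. Its length-$2L$ prefix is therefore new with probability at least $1-nK^{-L}$.

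Below a new prefix, the favorites and the signs $\zeta$ are independent of the past. At each step and for every token $w$,
$$\Pr(w_t=w,\,X_t=0)=\frac{1-p_\beta}{K},\qquad \Pr(w_t=w,\,X_t=1)=\frac{p_\beta}{K}.$$
So the remaining text is uniform and independent of the bits. Given the text, the reward is a sign with mean $\pm H(\beta)$.

Treating all these prefixes as new changes the law of the transcript by at most $n^2K^{-L}\le1/n$ in total variation. Next replace these rewards by fair signs. A sign with mean $x$ has KL divergence at most $x^2$ from a fair sign. By the chain rule and Pinsker's inequality, this replacement costs at most
$$\Big(n\sup_{\beta\ge1+\delta}H(\beta)^2\Big)^{1/2}=o(1).$$
Thus, uniformly in $u$, the transcript is within $o(1)$ of one simulated from the $m$ signs alone.

Take $u=\pm u_0$ with $u_0=1/(4m+4)$. The two transcripts are at distance at most $mu_0+o(1)\le1/2$. Since $(\hat V-x)^2+(\hat V+x)^2\ge2x^2$, one of the two choices gives
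$$\mathbb E\big(\hat V-uH(1)\big)^2\ge u_0^2H(1)^2/2.$$
The first claim follows from (8) and the triangle inequality in $L^2$.

For the second claim, clip $\hat V$ to $[-1,1]$. Replacing $V$ by $u$, and the transcript by its simulation, changes the squared error by $o(1)$. The Hodges–Lehmann bound then applies. ∎

**Theorem 2.** Under (1), if $c\le2/\pi$ then $\mathcal R\ge n^{-\alpha(c)-o(1)}$. If $c>2/\pi$ then $\liminf\mathcal R\ge(1+\sqrt m)^{-2}$.

*Proof.* Fix a small $\eta>0$ and set
$$a=\sqrt{(1+\eta)\ln n},\qquad d=\sqrt a,\qquad c_\eta=\frac{(1-3\eta)c}{\sqrt{1+\eta}}.$$
The numbers in Lemma 3 satisfy $s_\beta\ge c_\eta a$.

*Step 1: a function that vanishes on a half-line.* Let
$$Q(z)=\frac1{2\pi d}\Big(\int_{-d/2}^{d/2}e^{-zt}dt\Big)^2,\qquad \Gamma(t)=\int Q(i\xi)\,e^{-\Lambda(i\xi)+i\xi t}\,d\xi.$$
The function $\Gamma$ is real, and $Q(i\xi)$ is the Fejér probability density, with scale $1/d$. Plancherel's theorem gives $\int|Q(\lambda+i\xi)|\,d\xi\le e^{\lambda d}$ for $\lambda\ge0$.

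Since $Q(z)=O(|z|^{-2})$ on vertical strips, we may move the contour defining $\Gamma$ to $\operatorname{Re}z=\lambda$. Lemma 2 then gives
$$|\Gamma(t)|\le e^{\lambda(t+d)-\Lambda(\lambda)}\qquad(\lambda\ge0). \tag{9}$$
Taking $\lambda=0$ and $\lambda\to\infty$ shows that $\Gamma$ is bounded and vanishes for $t\le-d$. For $\lambda>0$, Fourier inversion on the shifted contour gives
$$\int\Gamma(t)e^{-\lambda t}dt=2\pi Q(\lambda)e^{-\Lambda(\lambda)}\ge e^{-\Lambda(\lambda)}. \tag{10}$$

For any $t_0\le c_\eta a-d$, define
$$d\mu(\xi)=Q(i\xi)\,e^{-\Lambda(i\xi)+i\xi t_0}\,\mathbf 1_{|\xi|\le a}\,d\xi.$$
Item 1 of Lemma 2 gives $\int e^{\xi^2/2}d|\mu|\le1$ and $|f(s)-\Gamma(t_0-s)|\le e^{-a^2/2}$ for all real $s$. Moreover $\Gamma(t_0-s_\beta)=0$ for every $\beta\ge1+\delta$. Since $a^2=o(T)$, Lemma 3 supplies $h$ with
$$\sup_{\beta\ge1+\delta}|H(\beta)|\le2e^{-a^2/2},\qquad |H(1)-\Gamma(t_0)|\le2e^{-a^2/2}. \tag{11}$$
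As $ne^{-a^2}\to0$, Lemma 4 applies. It remains to choose $t_0$.

*Step 2: the case $c>2/\pi$.* Take $\eta$ so small that $c_\eta>2/\pi$, and let $t_0=2a/\pi$. Near zero, $\ell(z)=2z/\pi+O(z^2)$. Hence $\Lambda(i\xi)-i\xi t_0=O(\xi^2)$ for $|\xi|\le1$, uniformly in large $a$. The density $Q(i\xi)$ concentrates at zero and $|e^{-\Lambda}|\le1$, so $\Gamma(t_0)\to1$. The second part of Lemma 4 gives the claim.

*Step 3: the case $c\le2/\pi$.* Put $\bar c=c_\eta-\eta$, and choose $x>0$ with $\ell'(x)=\bar c$. Let $\lambda=ax$ and $t_\pm=(\bar c\pm\eta/2)a$. By differentiability there are fixed $0<x_-<x<x_+$ with
$$\ell(x_-)+(x-x_-)(\bar c+\eta/2)>\ell(x),\qquad \ell(x_+)-(x_+-x)(\bar c-\eta/2)>\ell(x).$$
Apply (9) with parameter $ax_-$ for $t\ge t_+$, and with parameter $ax_+$ for $t\le t_-$. Since $ad=o(a^2)$, these two ranges contribute $o(e^{-\Lambda(\lambda)})$ to (10). Some $t_0\in[t_-,t_+]$ therefore satisfies
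$$|\Gamma(t_0)|\ge\frac{e^{\lambda t_--\Lambda(\lambda)}}{2\eta a}=\frac{e^{-a^2(\alpha(\bar c)+x\eta)/2}}{2\eta a}.$$
For large $a$, this $t_0$ is at most $c_\eta a-d$.

As $\eta\to0$, the number $x$ stays bounded, so $\alpha(\bar c)+x\eta\to\alpha(c)<1$. For small $\eta$, the last display therefore dominates the error terms in (11) and Lemma 4. Thus
$$\mathcal R\ge n^{-(1+\eta)(\alpha(\bar c)+x\eta)-o(1)}.$$
Let $\eta\to0$. ∎

**Temperature Ladder Theorem.** Under (1),
$$\mathcal R=n^{-\alpha(c)+o(1)}\quad\text{if }c\le\frac2\pi,\qquad\qquad \mathcal R\to\frac1{(1+\sqrt m)^2}\quad\text{if }c>\frac2\pi .$$
The second limit is attained without any cold rollouts. Both lower bounds hold for rewards in $\{-1,1\}$.

*Proof.* Given Theorems 1 and 2, only the upper bound for $c>2/\pi$ remains. If $m=0$, output $0$. Otherwise divide the sum of the trunk rewards by $m+\sqrt m$. The squared error is $m\,\mathbb E[RM^2]/(m+\sqrt m)^2\le(1+\sqrt m)^{-2}$. ∎

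**Remark 1.** The risk $\mathcal R$ is nondecreasing in $\delta$. A ladder capped at any fixed temperature below one therefore gains nothing in the limit from $e^{o(T)}$ rollouts.

**Corollary 1.** Let $K$ be even, and let $S:[K]\to\{-1,1\}$ be a known function with mean zero. Give the first token the logits $\theta S(w_1)$, and let the rest of the policy be independent of $\theta$. Then the Temperature Ladder Theorem also holds for estimating the policy gradient $\partial_\theta\mathbb E\,RM$ at $\theta=0$.

*Proof.* The gradient is $\mathbb E[RM(\mathbf W)S(w_1)]$, which is the value of the reward $RM\cdot S$. Multiplication by $S$ is a bijection on rewards, and the estimator can apply it to its observations. The tasks in Lemma 4 have a uniform first token, as required. ∎

For $c>2/\pi$, a rescaled REINFORCE estimate that ignores every cold rollout is thus asymptotically minimax for this gradient.

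**Corollary 2.** Suppose the cold temperatures must come from a set of $o(\ln n)$ values fixed in advance. Then the minimax squared error tends to $(1+\sqrt m)^{-2}$ for every $c>0$.

*Proof.* Use Lemma 3 with $\eta=1/8$. For each rung $\beta_j$, put $b_j=\pi/(2s_{\beta_j})$, so that $\sum_jb_j^2\to0$. Let $\Xi=\sum_j\pm b_j$ with independent fair signs. For a standard normal variable $G$,
$$1\le A:=\mathbb Ee^{\Xi^2/2}=\mathbb E\prod_j\cosh(b_jG)\le\Big(1-\sum_jb_j^2\Big)^{-1/2}\to1.$$
Let $\mu$ be the law of $\Xi$ divided by $A$. Then $f(s)=A^{-1}\prod_j\cos(b_js)$ vanishes at every $s_{\beta_j}$, and $f(0)\to1$. The proof of Lemma 4 uses $H(\beta)$ only at temperatures available to the estimator, so its conclusion holds. The trunks alone attain the limit. ∎

### 3.2 Signed TRePO implementation

Lemma 1 also holds for the continuation of any prefix, since its length and total varentropy are no larger. The same weights therefore work at every checkpoint.

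**Algorithm 1: Signed TRePO**

1. Given $n,T,v,\delta$ and a slack $\eta$, compute $\omega$ once, using (3) and (4).
2. At each selected trunk prefix, draw $s_1,\dots,s_n$ with density proportional to $|\omega|$.
3. Continue the prefix once at each inverse temperature $1+s_i/\sqrt I$.
4. Estimate its value by (7).
5. Estimate a token's advantage by the difference of the value estimates after and before that token.

Each value or advantage estimate has squared error at most $n^{-\alpha(c\sqrt{1+2\eta})+o(1)}$.

## 4 Survey of Rollout-Based Value Estimators

### 4.1 Likelihood-free Approaches

**TRePO** [1]: A plain average of cold rollouts from the prompt can have the wrong sign for every $c>0$. Give every prefix the same favorite, with lead $\Delta$. Let the reward be $+1$ if the fraction of misses exceeds $(p_1+p_{1+\delta})/2$, and $-1$ otherwise. Since $\delta\sqrt T\to\infty$, Chebyshev's inequality gives $V\to1$, while $F(\beta)\to-1$ uniformly over $\beta\ge1+\delta$.

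**ReMax** [5] **and VinePPO** [6]: ReMax uses its greedy reward only as a baseline, which introduces no bias. VinePPO uses on-policy rollouts, which corresponds to $\delta=0$. Corollary 2 shows that a single colder temperature cannot replace these rollouts.

### 4.2 Likelihood-based Approaches

**Truncated importance sampling** [7]: The next statement specializes the KL principle of [2]. We include it for comparison.

**Proposition 1.** Suppose each rollout also reveals the next-token distributions of $\pi$ along it. For $c<\sqrt2$, the minimax squared error tends to zero and is at most $n^{-(1-c^2)+o(1)}$. For $c>\sqrt2$, it tends to $(1+\sqrt m)^{-2}$.

*Proof.* Let $P=\pi(\mathbf W)/\pi_{1+\delta}(\mathbf W)$, and fix $q\in(0,1]$. In the notation of Lemma 1, the conditional $q$-th moment of one token's likelihood ratio under $\pi$ is
$$Z(1-q\delta)Z(1+\delta)^q=\exp\{q(q+1)\delta^2\mathrm{var}_1/2+O(\delta^3)\}.$$
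Dividing $P^q$ by the product of these conditional moments gives a variable with mean one. The varentropy bound therefore yields $\mathbb E_\pi P^q\le n^{q(q+1)c^2/2+o(1)}$.

Average $RM\cdot P\,\mathbf 1_{P\le n}$ over $n$ rollouts at $\beta=1+\delta$. Its squared bias and its variance are each at most $n^{-q}\mathbb E_\pi P^q$. Taking $q$ small, and then $q=1$, proves the two upper bounds.

For $c>\sqrt2$, use the tasks of Lemma 4. Let $h$ indicate that the mean of the bits is at least $p_1-\eta(p_1-p_{1+\delta})$. Then $H(1)\to1$. For small $\eta$, Chernoff's bound gives
$$\sup_{\beta\ge1+\delta}H(\beta)\le n^{-(1-\eta)^2c^2/2+o(1)}=o(1/n).$$
With probability $1-o(1)$, every cold rollout outside the revealed subtrees has $h=0$. Its reward is then a fair sign even when its favorites are visible. The rest of the proof of Lemma 4 is unchanged. ∎

## 5 Potential Impacts and Future Work

### 5.1 Potential Impacts

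**Choosing the ladder:** A worst-case guarantee requires the top temperature to lie within about $\frac2\pi\sqrt{\ln n/(vT)}$ of one. For $T=4096$, $v=1$ and $n=10^6$, this leading-order expression is $0.037$. The proposal in [1] to use many temperatures is supported by Corollary 2, but their rewards should be combined with signed weights.

**The value of likelihoods:** At a given $\delta$, the critical values of $\ln n$ without and with likelihoods have ratio $\pi^2/2\approx4.93$. The gap is also large well below the threshold. At $c=2/\pi-1/2$, the maximum in (2) is attained at $x=1$. The optimal likelihood-free exponent is then $1-2/\pi\approx0.36$, while importance sampling attains $1-c^2\approx0.98$.

### 5.2 Limitations and future work

The results are asymptotic and worst-case, and the lower-order terms depend on $K$. We report no experiments, and trained models may have smoother reward curves than our hard tasks. Definition 1 excludes temperatures above one, temperature changes within a rollout, and restarts from inside a cold rollout. The exact exponential budget for a fixed $\delta$ remains open.

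## 6 Related Work

**Rollout-based estimation:** Khomich et al. [8] allocate branches to reduce gradient variance. Li [9] studies the sampling cost of advantage estimation at critical forks. Re et al. [10] use next-token probabilities and potentials to reduce the variance of LLM expectations. The closest earlier bound is that of Chatterjee and Diaconis [2]. It corresponds to the threshold $\sqrt2$, which Theorem 2 lowers to the optimal $2/\pi$ for likelihood-free estimators.

**Extrapolation:** Several of our tools are classical. The filter (4) follows Wiener's construction of a predictor by spectral factorization [11]. The product in Lemma 3 is the Poisson estimator [12]. Matching a linear estimator with a two-point lower bound follows Donoho and Liu [13], and Polyanskiy et al. [14] carry this out by complex analysis for population recovery. Noisy extrapolation of analytic functions is studied in [15, 16]. What is new here is that LLM reward curves realize the extremal functions of this prediction problem while hiding them from the generated text. This yields the exact exponent and threshold.
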